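# What Does the Spanning Tree Partition Sampler Converge To? Spurious Clusters from a Consistent Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian spanning tree partition models are commonly fitted by a reversible jump sampler that redraws the tree as a minimum spanning tree, using light random weights within clusters and heavy ones between them. This article studies the stationary law of that sampler. Whatever the prior on trees, this law can equal the posterior only if the graph is a cactus. The discrepancy can destroy consistency. On explicit planar graphs with pure noise as data, the posterior concentrates on the true single cluster, while the stationary law gives that partition exponentially small probability and has mean squared error bounded away from zero. We also show that, under the random minimum spanning tree prior, no polynomial-time algorithm draws the tree from its full conditional, even approximately, unless NP = RP.

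**Keywords:** incompatible conditionals, linear response, posterior consistency, random minimum spanning trees, reversible jump Markov chain Monte Carlo

## 1. Introduction

Deleting edges from a random spanning tree gives a convenient prior on the contiguous partitions of a graph. Luo et al. (2021) take the tree to be the minimum spanning tree (MST) of independent uniform edge weights, prove posterior concentration, and fit the model by reversible jump Markov chain Monte Carlo (Green, 1995). To update the tree, they draw weights below 1/2 within clusters and above 1/2 between clusters, and recompute the MST. They present this update as exact.

The update always returns a tree that induces the current partition, but it need not return it with the right probability. The theory then describes one distribution while the algorithm samples another. We ask what the second distribution is, and whether it inherits the consistency of the first.

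Our main result is that it need not. We give planar graphs on which the sampler, run to stationarity, finds structure in pure noise, although the posterior recovers the truth at the parametric rate. The result holds for every penalty $n^{-\alpha}$ per cluster with $\alpha>1$, and for all stronger subexponential penalties. Since it concerns the stationary law, a longer run does not help.

Two further results complete the picture. The sampler is exact only on graphs in which no two cycles share an edge. The exact conditional draw that it is meant to perform is NP-hard.

Section 2 reviews earlier work. Section 3 describes the model and the sampler and states the results. Section 4 discusses remedies and limitations. All proofs are in the Appendix.

## 2. Related Work

The tree update comes from Teixeira et al. (2015, 2019), where it serves as an approximate draw under a uniform prior on spanning trees. It is well known that the random MST is not uniform (see Babson et al., 2024). Luo et al. (2021) adopt the MST prior in order to remove this approximation. Huang and Sang (2025) use the same update with the uniform prior. Under the uniform prior an exact update is available through uniform spanning tree algorithms (Wilson, 1996), and Bhattacharyya et al. (2026) use one.

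Consistency theory for tree-based clustering has since advanced from estimation to partition recovery (Zheng et al., 2024; Huang and Sang, 2025; Huang et al., 2026). These results concern posteriors, as do the inconsistency results for mixtures of Miller and Harrison (2014). We know of no earlier analysis of the law that the sampler actually targets.

Gibbs samplers with incompatible conditionals are studied by Chen and Ip (2015), and Lin et al. (2026) bound the effect of inexact updates under strong spatial mixing. In our example the exact chain is at a critical point, and small local errors change its behavior qualitatively.

Our proofs borrow three ideas. Dynamics without detailed balance can respond to a field more strongly than equilibrium permits, as in kinetic proofreading (Hopfield, 1974), and formula (4) below is an instance of the response formula of Baiesi et al. (2009). The fluid approximation follows the method of Kurtz (1970). Concentrating a distribution on the solutions of a hard problem is a standard route to sampling hardness, used for graph partitions by Najt et al. (2019).

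## 3. Methodology

### 3.1 The Model

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices. A partition $\pi$ always has connected clusters. We write $k=k(\pi)$ for their number, $\pi_0=\{V\}$ for the trivial partition, and $T\sim\pi$ if $\pi$ is obtained by cutting $k-1$ edges of the spanning tree $T$. For a connected multigraph $H$, let $M_H$ be the law of its MST under i.i.d. Uniform$(0,1)$ weights.

The prior draws $T$ from a law $p$. It independently draws $k\in\{1,\dots,n\}$ with probability proportional to $(1-c)^k$, where $0<c<1$, and cuts $k-1$ uniformly chosen edges. Luo et al. (2021) take $p=M_G$. We use the intercept-only case of their model, with the variance parameters held fixed:
$$y_i\overset{ind.}{\sim}\mathrm N(\mu_i,1),\qquad \mu_i=\beta_{\mathcal C}\ \text{ for } i\in\mathcal C\in\pi,\qquad \beta_{\mathcal C}\overset{i.i.d.}{\sim}\mathrm N(0,\lambda^{-1}).$$
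Let $Y_{\mathcal C}$ and $\bar y_{\mathcal C}$ be the sum and the mean of the responses in $\mathcal C$. The marginal likelihood, divided by the standard normal density of $\mathbf y$, is
$$\ell(\pi)=\prod_{\mathcal C\in\pi}\Big(\frac{\lambda}{\lambda+|\mathcal C|}\Big)^{1/2}\exp\Big\{\frac{Y_{\mathcal C}^2}{2(\lambda+|\mathcal C|)}\Big\}.\tag{1}$$
We denote the posterior of $(\pi,T,\boldsymbol\mu)$ by $\Pi$.

### 3.2 The Sampler

The sampler is a Markov chain on pairs $T\sim\pi$. Each step makes one of four moves, with probabilities $r_B=r_D=0.425$, $r_C=0.1$ and $r_H=0.05$. At $k=1$ the mass of $r_D$ is moved to $r_B$, and conversely at $k=n$.

(a) *Birth.* Cut a uniformly chosen uncut edge, giving $\pi'$. Accept with probability $\min(1,\mathcal A)$, where
$$\mathcal A=(1-c)\,\frac{r_D(k+1)}{r_B(k)}\,\frac{\ell(\pi')}{\ell(\pi)}.$$

(b) *Death.* Restore a uniformly chosen cut edge. Accept with probability $\min(1,1/\mathcal A)$, where $\mathcal A$ refers to the reverse birth.

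(c) *Change.* If $k\ge2$, restore a uniformly chosen cut edge and then cut a uniformly chosen uncut edge. Accept with probability $\min\{1,\ell(\pi')/\ell(\pi)\}$.

(d) *Hyper.* Draw independent weights from Uniform$(0,1/2)$ within clusters and Uniform$(1/2,1)$ between clusters. Replace $T$ by their MST.

The chain is aperiodic. It is irreducible because every state can reach $\pi_0$, where a hyper move can produce any tree. Let $\widetilde\Pi$ be its stationary law, extended by drawing $\boldsymbol\mu$ from its exact conditional posterior given $\pi$.

The argument for exactness treats (d) as a Metropolis–Hastings step on the weights with ratio one. However, the full conditional also charges weight vectors that (d) cannot propose. From such a vector the correct ratio is zero.

### 3.3 Theoretical Properties

**Definition 1** *A connected graph is a cactus if each edge lies on at most one cycle.*

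**Theorem 2** *(Exactness) For any data $\mathbf y$ and any tree prior $p$, we have $\widetilde\Pi=\Pi$ if and only if $G$ is a cactus and $p=M_G$.*

The proof is in Appendix A.1. In particular, no tree prior makes the sampler exact on a lattice or triangulation with two adjacent bounded faces.

To study the statistical consequences as $n\to\infty$, we assume the following.

> (A1) The responses are i.i.d. $\mathrm N(0,1)$, so the true partition is $\pi_0$ and the true mean is $\boldsymbol\mu^*=\mathbf 0$.
>
> (A2) $\lambda>0$ is fixed, $1-c=O(n^{-\alpha})$ for some $\alpha>1$, and $\log(1-c)=o(n)$.

The posterior has no difficulty in this setting, as we verify in Appendix A.2.

**Proposition 3** *Under (A1) and (A2), for any graphs and tree priors, $\Pi(\pi=\pi_0)\to1$ in probability. Moreover, $\Pi(\|\boldsymbol\mu-\boldsymbol\mu^*\|^2>b_n)\to0$ in probability whenever $b_n\to\infty$.*

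**Definition 4** *For $0<\rho<1$ and large $n$, the graph $G_{n,\rho}$ consists of two adjacent hubs $a,b$ and disjoint units of two kinds.*

1. *There are $\lfloor\rho n/4\rfloor$ paws. A paw has vertices $1,2,3,4$ and edges $12,23,24,34$. Its vertices $1$ and $4$ are adjacent to both hubs.*
2. *Every remaining vertex is a link, adjacent to both hubs and to nothing else.*

This graph is planar, and every vertex other than the hubs has degree at most four.

**Theorem 5** *(Inconsistency of the sampler) For every sufficiently small $\rho>0$ and every $\lambda>0$, there is $\varepsilon>0$ with the following property. Under (A1) and (A2), on $G_{n,\rho}$, with probability tending to one,*
$$\widetilde\Pi(\pi=\pi_0)\le e^{-\varepsilon n}\qquad\text{and}\qquad\widetilde\Pi\Big(\frac1n\|\boldsymbol\mu-\boldsymbol\mu^*\|^2\le\varepsilon\Big)\le e^{-\varepsilon n}.$$

The proof is in Appendix A.3. Informally, suppose that the hubs lie in two clusters with fitted means $\pm x$, where $x$ is small. Each vertex is then pulled toward the cluster that matches the sign of its noise. This sorting produces new fitted means of about $\pm\chi x$.

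An exact sampler has $\chi=1$ for both kinds of unit, so it does not amplify a spurious gap. With move (d), links still have $\chi=1$, but paws have
$$\chi=1+\frac1{19655}.$$
A small gap therefore grows to a fixed size, and it then persists for an exponentially long time.

One might hope to replace (d) by a correct draw from the full conditional. Appendix A.4 shows that this is intractable on general graphs.

**Theorem 6** *(Hardness) Unless NP = RP, no randomized polynomial-time algorithm, given $G$ and a two-cluster partition $\pi$, outputs a tree whose law is within total variation distance $1/2$ of $M_G(\cdot\mid T\sim\pi)$.*

## 4. Conclusions and Discussion

Posterior theory does not by itself justify the output of this sampler. The sampler is inexact on every graph other than a cactus, and it can be inconsistent where the posterior is consistent.

There are two simple remedies. Under the uniform tree prior, one can draw uniform spanning trees of the clusters and of the quotient multigraph, as Bhattacharyya et al. (2026) do. Under the MST prior, one can keep the weights in the state, redraw one of them from Uniform$(0,1)$, and accept if the new MST still induces $\pi$. This step preserves the posterior. By Theorem 6, however, its iterates cannot approach the full conditional in polynomial time on all graphs unless NP = RP.

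Theorem 5 has limits. It uses a designed graph with two hubs, fixed variance parameters, no tempering, and $\alpha>1$. Its constant $\varepsilon$ is very small, and we do not claim that the effect is visible in published analyses. Whether the sampler is consistent on lattices and Delaunay triangulations remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Let $R(\pi,\cdot)$ be the law of the tree produced by move (d). By Kruskal's algorithm, this tree is the union of independent random MSTs of the clusters and of the quotient multigraph $G/\pi$.

Moves (a)–(c) together preserve $\Pi$ for every $p$, and $r_H$ is constant. Hence $\Pi$ is stationary if and only if
$$p(\cdot\mid T\sim\pi)=R(\pi,\cdot)\quad\text{whenever }\Pi(\pi)>0.\tag{2}$$

Suppose that $G$ is a cactus. Then so are its clusters and quotients, allowing cycles of length two. The MST of a cactus deletes one uniform edge from each cycle independently, so it is a uniform spanning tree. For $p=M_G$, both sides of (2) are therefore uniform on $\{T:T\sim\pi\}$.

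Conversely, assume (2). Taking $\pi=\pi_0$ gives $p=M_G$, so every partition has positive mass. Taking $\pi$ to be the components of a spanning forest $F$ gives:
$$\text{conditionally on }F\subset T,\text{ the tree }T/F\text{ has law }M_{G/F}.\tag{3}$$

If $G$ is not a cactus, some 2-connected block $H$ has a vertex $u$ of degree $d_u\ge3$ in $H$. There is a neighbor $v$ of $u$ such that $H-u-v$ is connected. Indeed, if $H-u$ has no cut vertex, any neighbor works. Otherwise, 2-connectivity forces an end block of $H-u$ to contain a neighbor of $u$ other than its cut vertex.

Let $F$ consist of spanning trees of $H-u-v$ and of all other blocks of $G$. After removing loops, $G/F$ is a triangle whose sides have multiplicities $(m_1,m_2,m_3)=(d_v-1,\,1,\,d_u-1)$. Put $N=m_1+m_2+m_3$. A given pair of edges from sides $i\neq j$ is the MST with probability
$$\frac1N\Big(\frac1{N-m_i}+\frac1{N-m_j}\Big).$$
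Apply (3) to $F$ and to $F\cup\{e\}$, where $e$ lies on side 1. Given $e$, the other tree edge must be uniform over sides 2 and 3. This forces $m_2=m_3$, which contradicts $d_u\ge3$. ■

### A.2 Proof of Proposition 3

Under (A1), $E\ell(\pi)=1$ for every $\pi$. The prior mass of $\pi_0$ is at least $c$, and $\ell(\pi_0)\ge(1+n/\lambda)^{-1/2}$. Hence
$$E\,\Pi(\pi\ne\pi_0)\le c^{-1}(1-c)(1+n/\lambda)^{1/2}\to0.$$
The posterior mean of $\|\boldsymbol\mu\|^2$ given $\pi_0$ has expectation at most 2. Markov's inequality gives the second claim. ■

### A.3 Proof of Theorem 5

We compute the dynamics of one unit, approximate the chain by a mean-field system of units, and show that this system sustains a spurious gap. Throughout, $C$ denotes absolute constants and $|\cdot|$ applied to a vector is the maximum norm. Put
$$Q(\pi)=\sum_{\mathcal C\in\pi}\frac{Y_{\mathcal C}^2}{2|\mathcal C|}.$$

**Lemma 7** *Suppose $\pi'$ splits a cluster of $\pi$ into parts with sizes $n_1,n_2$ and means $\bar y_1,\bar y_2$. Then*
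$$\log\frac{\ell(\pi')}{\ell(\pi)}\le Q(\pi')-Q(\pi)=\frac{n_1n_2}{2(n_1+n_2)}(\bar y_1-\bar y_2)^2.$$

**Proof** The product of square roots in (1) does not increase, since $\lambda(\lambda+n_1+n_2)\le(\lambda+n_1)(\lambda+n_2)$. With $\psi(t)=\lambda t/(\lambda+t)$,
$$\frac{Y_{\mathcal C}^2}{\lambda+|\mathcal C|}=\frac{Y_{\mathcal C}^2}{|\mathcal C|}-\psi(|\mathcal C|)\bar y_{\mathcal C}^2.$$
Since $\psi(t)/t$ decreases, Jensen's inequality gives $\psi(n_1)\bar y_1^2+\psi(n_2)\bar y_2^2\ge\psi(n_1+n_2)\bar y_{\mathcal C}^2$ for the cluster $\mathcal C$ being split. ■

#### The dynamics of one unit

Call a partition *split* if it has exactly two clusters $A\ni a$ and $B\ni b$. Encode it by spins $s_i=1$ on $A$ and $s_i=-1$ on $B$. A link has two states. By contiguity, a paw has eight, namely
$$\omega_0=(+,+,+,+),\quad\omega_1=(+,-,-,-),\quad\omega_2=(+,+,-,-),\quad\omega_3=(+,+,+,-)$$
and their negatives.

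A *branch* is a set of vertices separated from its hub by deleting one edge of the random MST of its cluster. Suppose the unit state $s'$ is obtained from $s$ by flipping a set $F$ of equal spins. Define
$$W(s,s')=\mathrm{pr}(F\text{ is a branch})\times\#\{\text{edges from }F\text{ to the other cluster}\},$$
and put $W=0$ for all other pairs. Within a cluster the hub separates the units, so $W$ does not depend on the other units.

For a vector $h$ indexed by the unit, let $L_h$ be the generator with rates $W(s,s')\min\{1,e^{h\cdot(s'-s)}\}$. Write $L=L_0$. For a link, both rates of $L$ equal 1.

**Lemma 8** *For a paw, $L$ is irreducible and commutes with $s\mapsto-s$. Odd functions $f$ satisfy $|e^{tL}f|\le e^{-4t}|f|$. If $q$ is the stationary law and $\phi_i=\int_0^\infty e^{tL}s_i\,dt$, then*
$$\chi:=\frac18\sum_{i=1}^4\big\{1+E_q[\phi_i\cdot(-Ls_i)]\big\}=1+\frac1{19655}.\tag{4}$$

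**Proof** In state $\omega_0$, the paw and its hub form three paths from vertex 2 to vertex 4, of lengths 1, 2 and 3. The MST keeps the path with the smallest maximal weight and deletes a uniform edge from each of the others. The three paths are kept with probabilities
$$t_1=\int_0^1(1-t^2)(1-t^3)\,dt=\tfrac7{12},\qquad t_2=\int_0^12t(1-t)(1-t^3)\,dt=\tfrac4{15},\qquad t_3=\tfrac3{20}.$$
Each of $\{1\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$ is a branch with probability $\frac23(t_1+t_2)=\frac{17}{30}$. Each of $\{1,2\}$, $\{1,2,3\}$, $\{4\}$ and $\{3,4\}$ is a branch with probability $\frac{t_1}6+\frac{t_2}3+\frac{t_3}2=\frac{47}{180}$.

In states $\omega_1,\omega_2,\omega_3$, the only cycle within a cluster is the triangle $234$ in $\omega_1$. The nonzero rates are thus the following, together with their images under $s\mapsto-s$.

| From | Rate to each listed state |
|---|---|
| $\omega_0$ | $\pm\omega_1$: $17/30$; $\ \pm\omega_2,\pm\omega_3$: $47/180$; $\ -\omega_0$: $17/15$ |
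| $\omega_1$ | $\pm\omega_0$: $2$; $\ \omega_2,\omega_3$: $2/3$ |
| $\omega_2$ | $\pm\omega_0$: $3$; $\ \omega_1$: $2$; $\ \omega_3$: $1$ |
| $\omega_3$ | $\pm\omega_0$: $3$; $\ \omega_1$: $2$; $\ \omega_2$: $1$ |

The balance equations show that $q$ is even and gives the pairs $\{\pm\omega_j\}$ the masses $(2700,753,239,239)/3931$.

Write an odd function as $(f_0,\dots,f_3)$ with $f_j=f(\omega_j)$. Then
$$Lf=\Big(-\tfrac{40}9f_0,\ \ -\tfrac{16}3f_1+\tfrac23f_2+\tfrac23f_3,\ \ 2f_1-9f_2+f_3,\ \ 2f_1+f_2-9f_3\Big).$$
This matrix has nonnegative off-diagonal entries and row sums at most $-4$, which gives the decay. Solving $-L\phi_i=s_i$ yields:

| $i$ | $s_i$ | $-Ls_i$ | $\phi_i$ |
|---|---|---|---|
| 1 | $(1,1,1,1)$ | $(\frac{40}9,4,6,6)$ | $(\frac9{40},\frac7{30},\frac{11}{60},\frac{11}{60})$ |
| 2 | $(1,-1,1,1)$ | $(\frac{40}9,-\frac{20}3,10,10)$ | $(\frac9{40},-\frac16,\frac1{12},\frac1{12})$ |
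| 3 | $(1,-1,-1,1)$ | $(\frac{40}9,-\frac{16}3,-8,12)$ | $(\frac9{40},-\frac15,-\frac3{20},\frac1{20})$ |
| 4 | $(1,-1,-1,-1)$ | $(\frac{40}9,-4,-6,-6)$ | $(\frac9{40},-\frac7{30},-\frac{11}{60},-\frac{11}{60})$ |

The even function $\sum_i\phi_i\cdot(-Ls_i)-4$ takes the values $(0,\frac2{45},\frac7{30},-\frac{11}{30})$. Its mean under $q$ is $(\frac{502}{15}-\frac{478}{15})/3931=8/19655$. ■

#### Reduction to a mean-field system

Let $\mathcal Z$ collect the $O(n)$ standard normal variables
$$\frac{Y_F}{\sqrt{|F|}}\qquad\text{and}\qquad\Big(\frac{|F||F'|}{|F|+|F'|}\Big)^{1/2}(\bar y_F-\bar y_{F'}),$$
where $F$ is a nonempty subset of a unit and $F'$ is a disjoint nonempty subset of the same unit. Along events of probability tending to one, the data satisfy the following.

> (D1) $\|\mathbf y\|^2\le2n$, and the empirical laws of the response vectors of links and of paws converge weakly to standard normal laws.
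>
> (D2) $\sum_{Z\in\mathcal Z}e^{Z^2/2}\le n\log n$.

For (D2), truncate at $|Z|\le2\sqrt{\log n}$ and apply Markov's inequality. From now on we fix a deterministic sequence of data satisfying (D1) and (D2). Note that (D1) implies $Y_V=o(n)$.

For a split partition, put
$$x=\frac1n\sum_iy_is_i,\qquad m=\frac1n\sum_is_i.$$
Call it *$\kappa$-good* if $\kappa\le x\le x_*$ and $|m|\le1/4$. Here $x_*\le1/8$ is an absolute constant chosen in Lemma 10.

A *round* runs from just after a hyper move at a split partition to just after the next such move. It *fails* if the hubs enter the same cluster or if it takes more than $n/100$ steps. It is *simple* if it does not fail and alters the partition exactly once, by a change move. We assign a round the duration
$$\Delta=\frac{r_C}{r_H(n-1)D}\asymp n^{-2},$$
where $D$ is the number of edges between $A$ and $B$ at its start. On this time scale, $x(t)$ and $m(t)$ refer to the partition at the start of the current round.

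**Lemma 9** *Fix $\kappa>0$. The following hold for large $n$, uniformly over rounds with a $\kappa$-good start.*

*(i) The round fails with probability at most $e^{-\gamma_1n}$, where $\gamma_1=\gamma_1(\kappa)>0$.*

*(ii) It is simple and takes a given unit from $s$ to $s'$ with probability*
$$(1+o(1))\,\Delta\,W(s,s')\min\{1,\ell(\pi')/\ell(\pi)\}.$$
*If the response vector $\xi$ of the unit lies in a fixed bounded set, then*
$$\log\frac{\ell(\pi')}{\ell(\pi)}=h\cdot(s'-s)+o(1),\qquad\text{where}\quad|h-x\xi|\le x_*|m|(1+|\xi|).$$

*(iii) For $j\ge1$, the probability that it does not fail, is not simple, and alters at least $j$ units is at most $o(1/n)e^{-j/C}$.*

**Proof** While the hubs are apart, every cluster without a hub lies in one unit, and a step alters at most two units. Before failure, both hub clusters therefore have at least $n/4+4$ vertices. By (D1), every set of at least $n/4$ vertices has mean at most 3 in absolute value.

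By Lemma 7 and (D2), each possible birth has likelihood ratio at most $e^{(|Z|+6)^2/2}=n^{o(1)}e^{Z^2/2}$, with a different $Z\in\mathcal Z$ for each edge. Two facts follow from (A2) and (D2).

- A step is an accepted birth with probability at most $n^{-\alpha+o(1)}=o(1/n)$.
- Every proposed death that keeps the hubs apart is accepted.

At most one cut edge joins the two hub clusters. So when $k\ge3$, a step lowers $k$ with probability at least $r_D/2$. When $k=2$, a step ends the round with probability $r_H$. Hence $2^k$, set to zero when the round ends or fails, contracts in expectation by a fixed factor at each step. From any state with $k\le3$,
$$\mathrm{pr}(\text{the round continues for }j\text{ more steps without failing})\le Ce^{-j/C}.\tag{5}$$

(i) Initially $Y_A=nx/2+o(n)$. Take $\epsilon'=\epsilon'(\kappa)$ small. During the first $\epsilon'n$ steps, the Cauchy–Schwarz inequality gives $Y_A\ge\kappa n/3$ for the cluster $A$ of $a$. It also shows that any proposed cluster containing both hubs has sum at most $\kappa n/10$ in absolute value. Such a cluster has at least $n/2$ vertices.

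By (1) and (D2), a proposal that joins the hubs thus has likelihood ratio at most $n^Ce^{-\kappa^2n/25}$. The remaining factor in its acceptance ratio is $e^{o(n)}$. A union bound over these steps and (5) give (i).

(ii) The tree path from $a$ to $b$ has at most five edges, and a change from a split partition keeps the hubs apart only if it cuts that path. So, given the tree, a step alters the partition with probability $O(1/n)$, both before and after one such change.

If $T\sim\pi'$, the round is therefore simple and ends at $\pi'$ with probability
$$(1+o(1))\frac{r_C}{r_H(n-1)}\min\{1,\ell(\pi')/\ell(\pi)\}.$$
The fresh tree consists of the two cluster MSTs and one uniform crossing edge. It induces $\pi'$ exactly when the flipped set is a branch that meets the crossing edge. This has probability $W(s,s')/D$.

The cluster means are $\bar y_A=x/(1+m)+o(1)$ and $\bar y_B=-x/(1-m)+o(1)$. By (1), moving a vertex $i$ from $B$ to $A$ adds
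$$y_i(\bar y_A-\bar y_B)-\tfrac12(\bar y_A^2-\bar y_B^2)+o(1)$$
to $\log\ell$. So we may take $h_i=\theta\xi_i+m\theta^2$ with $\theta=x/(1-m^2)$, which satisfies the stated bound.

(iii) Either the first alteration is a birth, which has probability $o(1/n)$, or it is a change followed by another alteration, which has probability $O(n^{-2})$. Now apply (5). ■

We next specify a starting law. Draw the MST of a paw with the two hubs identified, and assign each vertex to the hub at which its tree path ends. Let $q^0$ be the resulting law of the paw's state. It is invariant under $s\mapsto-s$.

For $0<\delta<1$, let $P_\delta$ be the law of the chain started at the beginning of a round, with independent units distributed as follows. Each paw has law $q^0$. Each link agrees with the sign of its response with probability $(1+\delta)/2$.

For a unit with response vector $\xi$, let $p_t^\xi$ solve $\dot p_t=p_tL_{x(t)\xi}$ from this initial law, driven by the realized path $x(\cdot)$. Write $p_t^\xi(s)$ for its mean spin vector. With $\xi$ standard normal of dimension one and four respectively, define
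$$X_{\rm link}(t)=E_\xi[\xi\,p_t^\xi(s)],\qquad X_{\rm paw}(t)=\tfrac14E_\xi[\xi\cdot p_t^\xi(s)],\qquad X=(1-\rho)X_{\rm link}+\rho X_{\rm paw}.$$
Let $\zeta$ be the starting time of the first round that fails or whose start is not $\kappa$-good.

**Lemma 10** *The constant $x_*$ can be chosen so that the following holds. For each $\epsilon>0$ there is $\gamma_2=\gamma_2(\epsilon,\rho)>0$ such that, for all fixed $\kappa$ and $\delta$, with $P_\delta$-probability tending to one,*
$$|x(t)-X(t)|+|m(t)|\le\epsilon\qquad\text{for all }t\le\min(\zeta,e^{\gamma_2n}).$$

It matters below that $\gamma_2$ depends on neither $\kappa$ nor $\delta$.

**Proof** *Step 1: stability.* Suppose probability vectors $\hat p_r$ satisfy $\|\hat p_0-p_0^\xi\|_1\le\epsilon'$ and
$$\Big\|\hat p_v-\hat p_u-\int_u^v\hat p_rL_{x(r)\xi}\,dr\Big\|_1\le\epsilon'\qquad\text{for }0\le u\le v\le\min(u+1,t).\tag{6}$$
By Gronwall's inequality, each unit of time adds an error of at most $C\epsilon'$. The rates of $L_{x(r)\xi}$ lie between $e^{-|\xi|}W$ and $W$, so all transition probabilities over a unit of time are at least $e^{-C(1+|\xi|)}$. Earlier errors therefore shrink by the factor $1-e^{-C(1+|\xi|)}$ per unit of time. Summing the geometric series and enlarging $C$ gives
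$$\|\hat p_t-p_t^\xi\|_1\le e^{C(1+|\xi|)}\epsilon'.\tag{7}$$

*Step 2: concentration.* Divide $[-R,R]$ and $[-R,R]^4$ into boxes of side at most $\eta$, with 0 as a division point. By (D1), each box holds the responses of a positive limiting fraction of the units. Let $\hat p_t$ be the empirical law of their states.

Consider the number of units in one box that are in one state. Let $I$ be its increment over a round, set to zero if the round fails. Lemma 9 gives $\mathrm{pr}(|I|\ge j\mid\text{past})\le Cn^{-1}e^{-j/C}$. The centered increment thus has conditional log moment generating function at most $Cz^2/n$ for $|z|$ below an absolute constant.

A time window of length 2 meets $O(n^2)$ rounds. By the exponential maximal inequality, the martingale part of $\hat p$ moves by more than $\eta$ in a given window with probability at most $e^{-2\gamma_2n}$, where $\gamma_2>0$ depends only on $\eta,R,\rho$. Take a union bound over the boxes and over the windows $[j,j+2]$ with $j\le e^{\gamma_2n}$.

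Lemma 9(ii) identifies the compensator, and the rounds in Lemma 9(iii) contribute $o(1)$ per unit of time. Put $m^*(t)=\sup_{r\le t}|m(r)|$. Since the rates are Lipschitz in $h$, (6) holds for every $\xi$ in the box with
$$\epsilon'=C\eta+Cx_*m^*(t)(1+|\xi|).$$
The initial condition holds by the law of large numbers.

*Step 3: summation.* Units outside the boxes contribute $O(1/R)$ to $x$ and $m$, by (D1). The factor in (7) is integrable against $1+|\xi|$ under the normal law. Also $E_\xi[p_t^\xi(s)]=0$, by the symmetry $(\xi,s)\mapsto(-\xi,-s)$. Summing (7) over the boxes gives
$$|x(t)-X(t)|+|m(t)|\le C\{\eta+1/R+x_*m^*(t)\}+o(1).$$
Choose $x_*$ with $Cx_*\le1/2$, and then $\eta,R$ with $C(\eta+1/R)<\epsilon/2$. The display gives $m^*(t)\le\epsilon$, and then the claim. ■

#### The gap sustains itself

**Lemma 11** *For every sufficiently small $\rho>0$, there are constants $0<x_-<x_+\le x_*$ and $\tau,\eta,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $0\le x(\cdot)\le x_+$ on $[0,t)$, then*
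$$\tfrac12\delta e^{-2t}\le X(t)\le x_+-\delta_0.\tag{8}$$
*If also $t\ge2\tau$, then*
$$X(t)\ge(1+2\eta)\min\Big\{x_-,\inf_{t-\tau\le r<t}x(r)\Big\}.\tag{9}$$

**Proof** *Links.* The function $v_t=\mathrm{sign}(\xi)\,p_t^\xi(s)$ satisfies $v_0=\delta$ and
$$\dot v=-(1+e^{-2x|\xi|})\{v-\tanh(x|\xi|)\}=-2v+(1+v)(1-e^{-2x|\xi|}).$$
The first form gives $0\le v_t\le\delta+\tanh(x_+|\xi|)$. The second, with $1-e^{-z}\ge z-z^2/2$ and $E|\xi|^3<2$, gives
$$X_{\rm link}(t)\ge\delta e^{-2t}E|\xi|+\int_0^t2e^{-2(t-r)}x(r)\{1-2x(r)\}\,dr.\tag{10}$$

*Paws.* Put $f_{i,t}=e^{tL}s_i$. Duhamel's formula reads
$$p_t^\xi(s_i)=q^0(f_{i,t})+\int_0^tp_r^\xi\big((L_{x(r)\xi}-L)f_{i,t-r}\big)\,dr.$$
The first term vanishes because $f_{i,t}$ is odd. The same formula for general test functions, together with the ergodicity of $L$, gives $\|p_r^\xi-q\|_1\le C(e^{-gr}+x_+|\xi|)$ for an absolute $g>0$.

We have $\min(1,e^z)=1+\min(z,0)+O(z^2)$. By symmetry, $E[\xi_i\min(\xi\cdot d,0)]=d_i/2$ for every vector $d$. Using the decay in Lemma 8, we obtain an absolute $C_1$ such that
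$$\Big|X_{\rm paw}(t)-\int_0^tK(t-r)x(r)\,dr\Big|\le C_1\int_0^te^{-4(t-r)}(e^{-gr}+x_+)x(r)\,dr\tag{11}$$
and $|K(t)|\le C_1e^{-4t}$, where
$$K(t)=\frac18\sum_i\sum_{s,s'}q(s)W(s,s')(s_i'-s_i)\{f_{i,t}(s')-f_{i,t}(s)\}.$$
Since $E_q[L(s_if_{i,t})]=0$, the inner sum equals $-E_q[s_iLf_{i,t}+f_{i,t}Ls_i]$. Hence $\int_0^\infty K(t)\,dt=\chi>1$, by (4).

*Constants.* Choose $x_+\le x_*$ with $C_1x_+\le\chi-1$. Define $\delta_0>0$ by $3\delta_0=x_+-E[\xi\tanh(x_+\xi)]$. Let
$$\rho\le\min\{1/4,\ \delta_0,\ 1/(5C_1)\},\qquad 0<x_-<\min\{x_+,\ \rho(\chi-1)/4\}.$$
The upper bound in (8) follows from the bound on $v_t$ and from $|X_{\rm paw}|\le1$.

By (10) and (11), $X(t)\ge\frac12\delta e^{-2t}+\int_0^tJ_{t,r}(x(r))\,dr$, where
$$J_{t,r}(z)=z\big\{2(1-\rho)(1-2z)e^{-2(t-r)}+\rho K(t-r)-\rho C_1e^{-4(t-r)}(e^{-gr}+x_+)\big\}.$$
On $[0,x_+]$ we have $J_{t,r}'\ge(3/4-3\rho C_1)e^{-2(t-r)}>0$. So $J_{t,r}$ is nonnegative and increasing, which gives the lower bound in (8).

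If $e^{-gr}\le x_+$ and $z\le x_-$, then $J_{t,r}(z)\ge zK_-(t-r)$, where
$$K_-(t)=2(1-\rho)(1-2x_-)e^{-2t}+\rho K(t)-2\rho C_1x_+e^{-4t}.$$
This kernel satisfies $\int_0^\infty K_-\ge1-2x_-+\rho(\chi-1)/2>1$. Choose $\tau$ so that $e^{-g\tau}\le x_+$ and $1+2\eta:=\int_0^\tau K_->1$. Restricting the integral to $[t-\tau,t)$ and using monotonicity gives (9). ■

**Lemma 12** *For $\rho$ as in Lemma 11, there is $\gamma_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$, the hubs stay apart for $e^{\gamma_0n}$ steps with $P_\delta$-probability tending to one.*

**Proof** Put $\epsilon_0=\min(\delta_0,\eta x_-)$, and fix $0<\gamma_0<\min\{\gamma_1(x_-),\gamma_2(\epsilon_0,\rho)\}$. These constants do not depend on $\delta$. Given $\delta$, put
$$\kappa=\min(x_-,\ \delta e^{-4\tau}/4),\qquad\epsilon_1=\min(\epsilon_0,\ \kappa,\ \eta\kappa).$$
Choose an integer $j_1\ge1$ with $(1+\eta)^{j_1}\kappa\ge x_-$, and put $t_1=(j_1+2)\tau$.

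There are $O(n^2)$ rounds per unit of time. By Lemmas 9(i) and 10, the following all hold with probability tending to one.

- No round with a $\kappa$-good start fails up to time $t_1$.
- No round with an $x_-$-good start fails up to time $e^{\gamma_0n}$.
- The approximation in Lemma 10 has error at most $\epsilon_1$ up to $\min(\zeta,t_1)$, and at most $\epsilon_0$ up to $\min(\zeta,e^{\gamma_0n})$.

On this event we argue by induction over rounds, noting that $X(t)$ depends only on earlier values of $x$. The approximation and (8) keep $x\le x_+$ and $|m|\le1/4$, and they give $x\ge\kappa$ on $[0,2\tau]$. Then (9) gives
$$x(t)\ge\min\{x_-,(1+\eta)^j\kappa\}\qquad\text{for }(j+1)\tau\le t\le t_1.$$
Hence $x\ge x_-$ on $[t_1-\tau,t_1]$. From then on, (9) gives $x(t)\ge(1+2\eta)x_--\epsilon_0\ge x_-$.

Therefore $\zeta>e^{\gamma_0n}$. Each round has at least one step and duration at most 1, so the claim follows. ■

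**Proof of Theorem 5** *Step 1: the mass of $\pi_0$.* Start from any state with partition $\pi_0$, and consider three consecutive steps.

1. A hyper move makes $ab$ the lightest edge.
2. An accepted birth cuts $ab$.
3. Another hyper move occurs.

The first event has probability $r_H/|E|$. Given it, the rest of the tree is the random MST of $G/ab$. Cutting $ab$ therefore gives independent units, with uniform link spins and paws of law $q^0$.

The birth is proposed and accepted with probability $e^{-o(n)}$, uniformly in these spins. This follows from (A2), $\ell(\pi)\ge\lambda/(\lambda+n)$ and $\ell(\pi_0)\le e^{o(n)}$. The uniform law of the link spins is at least $(1+\delta)^{-n}$ times their initial law under $P_\delta$. So, on these three events, the law of the subsequent chain dominates $e^{-\delta n-o(n)}P_\delta$.

Take $\delta=\min(\delta_0,\gamma_0/2)$ and $N=\lfloor e^{\gamma_0n}\rfloor$. For the stationary chain, let $\mathcal E_j$ be the event that $\pi=\pi_0$ at steps $j$ and $j+1$, but at none of the steps $j+2,\dots,j+N$. The events $\mathcal E_0,\dots,\mathcal E_{N-1}$ are disjoint. By Lemma 12, each has probability at least $\widetilde\Pi(\pi=\pi_0)e^{-\delta n-o(n)}$. For large $n$, therefore,
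$$\widetilde\Pi(\pi=\pi_0)\le e^{-\gamma_0n/3}.$$

*Step 2: other partitions.* By Lemma 7, a death that lowers $Q$ by $z$ is accepted with probability at least $e^{-z}$. From any state, consecutive deaths thus reach $\pi_0$ in fewer than $n$ steps with probability at least $0.425^ke^{-Q}\ge e^{-(k+Q)}$. By stationarity,
$$\widetilde\Pi(k+Q\le\gamma_0n/6)\le ne^{\gamma_0n/6}\,\widetilde\Pi(\pi=\pi_0)\le ne^{-\gamma_0n/6}.$$

*Step 3: the mean.* Put $w_{\mathcal C}=|\mathcal C|/(\lambda+|\mathcal C|)\in[(1+\lambda)^{-1},1]$. Given $\pi$, the variables $|\mathcal C|^{1/2}\beta_{\mathcal C}$ are independent normals with means $w_{\mathcal C}Y_{\mathcal C}/|\mathcal C|^{1/2}$ and variances $w_{\mathcal C}$. Hence
$$E\big(e^{-\|\boldsymbol\mu\|^2/2}\mid\pi\big)=\prod_{\mathcal C\in\pi}(1+w_{\mathcal C})^{-1/2}\exp\Big\{-\frac{w_{\mathcal C}^2}{1+w_{\mathcal C}}\frac{Y_{\mathcal C}^2}{2|\mathcal C|}\Big\}\le e^{-\gamma_3(k+Q)}$$
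for some $\gamma_3=\gamma_3(\lambda)>0$. Markov's inequality and Step 2 give
$$\widetilde\Pi\big(\|\boldsymbol\mu\|^2\le\gamma_0\gamma_3n/6\big)\le ne^{-\gamma_0n/6}+e^{-\gamma_0\gamma_3n/12}.$$
Both claims follow for small enough $\varepsilon$. ■

### A.4 Proof of Theorem 6

We use the inapproximability of the Steiner tree problem with edge lengths 1 and 2. Subdividing the edges of length 2 puts it in the following form.

**Lemma 13** *(Bern and Plassmann, 1989; Arora et al., 1998) There is $\eta\in(0,1]$ for which the following problem is NP-hard. Given a connected graph $H$, a nonempty terminal set $S$ and an integer $1\le l\le|V(H)|$, distinguish between two cases: (yes) some subtree with at most $l$ edges contains $S$; (no) every subtree containing $S$ has more than $(1+\eta)l$ edges.*

**Proof of Theorem 6** Let $h=|V(H)|$, which we may assume is large, and put $d=h^{\lceil10/\eta\rceil}$. Form $G$ from $H$ and a clique $B$ on $d^2$ vertices by joining each terminal to $d$ vertices of $B$. Take $\pi=\{V(H),B\}$. This instance has polynomial size.

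Consider a yes instance, so that $|S|\le l+1$. A union bound over cuts shows that the clique edges of weight at most $1/d$ fail to connect $B$ with probability at most $e^{-d/3}$.

Suppose that they do connect $B$, that a fixed optimal Steiner tree has all weights at most $1/d$, and that all edges between $S$ and $B$ are heavier than $1/d$. Then Kruskal's algorithm accepts exactly one edge between $H$ and $B$. Hence
$$M_G(T\sim\pi)\ge\tfrac12d^{-l}(1-1/d)^{d|S|}\ge\tfrac18(4d)^{-l}.\tag{12}$$

Call an edge *light* if its weight is at most $h^2/d$. We bound three bad events.

- The light clique edges fail to connect $B$, with probability at most $e^{-d/3}$.
- Some terminal has no light edge to $B$, with probability at most $he^{-h^2}$.
- $H$ has more than $(1+\eta)l$ light edges, with probability at most $(h^4/d)^{(1+\eta)l}\le(h^2d)^{-l}$.

By (12), each has conditional probability $o(1)$ given $T\sim\pi$.

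Outside these events, the terminals are connected in $G$ by light edges. Paths in the MST minimize the maximal weight, so the smallest subtree of $T$ containing $S$ uses only light edges. When $T\sim\pi$, this subtree lies in $H$, and so it has at most $(1+\eta)l$ edges.

A sampler within total variation distance $1/2$ therefore produces such a subtree of $H$ with probability at least $1/2-o(1)$, and this can be checked in polynomial time. On a no instance, no such subtree exists. Lemma 13 then gives NP = RP. ■
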